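# The Cost of Conditioning in the Kac–Rice Test for Principal Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe an $n\times p$ matrix, $n\ge p\ge 2$, with mean $B$ and independent Gaussian errors of known variance, and we test $B=0$. The Kac–Rice test of Taylor, Loftus and Tibshirani does this exactly, by conditioning on every singular value except the largest. We determine, up to constants, how far such a test can be improved. Consider all tests that keep their level conditionally on all but the top $k$ singular values. The smallest $\|B\|_F^2$ at which one of them has a prescribed power against every $B$ of rank at most $r$ is of order $\sqrt{np}\,\min\{r,(p/k)^{2/3}\}$, in units of the error variance. This holds for all $n,p,r,k$, with constants depending only on the level and the power. The Kac–Rice test attains the bound for $k=1$. The unconditional test based on the largest singular value has rate $\sqrt{np}\,\min\{r,p^{1/3}\}$. To match it at every rank, a conditional test must leave at least of order $\sqrt p$ singular values free.

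*Keywords:* conditional inference, minimax testing, random matrices, optimal transport.

## 1. Introduction

This paper concerns the power of conditional tests of $H_0:B=0$ in the model
$$
Y=B+W\in\mathbb R^{n\times p},\qquad W_{ij}\overset{\text{iid}}{\sim}N(0,1),\qquad n\ge p\ge2. \tag{1}
$$
Let $d_1\ge\dots\ge d_p$ be the singular values of $Y$. Taylor, Loftus and Tibshirani (2016) used the Kac–Rice formula to construct exact global tests for a wide class of regularized regression problems. For the nuclear norm penalty in model (1), their p-value is
$$
\mathbb S=\frac{\int_{d_1}^\infty h(z)\,dz}{\int_{d_2}^\infty h(z)\,dz},\qquad h(z)=e^{-z^2/2}z^{n-p}\prod_{j\ge2}(z^2-d_j^2). \tag{2}
$$
This is the null survival function of $d_1$ given $d_2,\dots,d_p$.

Conditioning is what reduces (2) to one-dimensional integrals, but it may cost power. In a rank-one simulation, those authors found the Tracy–Widom test of Johnstone (2001) more powerful, and suggested conditioning as the reason. They did not quantify the loss. We ask how large it is, whether another statistic could avoid it, and how much conditioning must be given up to remove it.

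### 1.1. Example: three tests of the global null

As a preview, the table gives the order of $\|B\|_F^2/\sqrt{np}$ that is necessary and sufficient for detecting every signal of rank at most $r$. The first row is classical. The other two follow from Theorems 2 and 1, respectively.

| | $r\le p^{1/3}$ | $p^{1/3}\le r\le p^{2/3}$ | $r\ge p^{2/3}$ |
|---|---|---|---|
| Best unconditional test | $1$ | $1$ | $1$ |
| Largest singular value | $r$ | $p^{1/3}$ | $p^{1/3}$ |
| Kac–Rice test | $r$ | $r$ | $p^{2/3}$ |

Relative to the largest singular value, conditioning costs only a constant factor up to rank $p^{1/3}$. The cost then grows, and reaches $p^{1/3}$ at rank $p^{2/3}$. No test that conditions on $d_2,\dots,d_p$ can improve the last row by more than a constant factor.

Section 2 defines the tests under study and states the results. Section 3 collects three tools concerning singular values. Section 4 proves the lower bound, and Section 5 gives tests that attain it. Section 6 treats the largest singular value, and Section 7 discusses related work. Estimates under the null hypothesis are proved in the appendix.

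## 2. General conditional tests

### 2.1. Tests and alternatives

Fix a level $\alpha$ and a target power $\beta$, with $0<\alpha<\beta<1$. For $1\le k\le p$ let $\mathcal F_k=\sigma(d_{k+1},\dots,d_p)$, so that $\mathcal F_p$ is trivial. Define
$$
\mathcal T_k=\big\{\phi:\mathbb R^{n\times p}\to[0,1]\ :\ \mathbb E_0(\phi\mid\mathcal F_k)\le\alpha\ \text{a.s.}\big\}.
$$
These classes increase with $k$, and $\mathcal T_p$ contains all level $\alpha$ tests. The Kac–Rice test $\phi_{\rm KR}=1\{\mathbb S\le\alpha\}$ belongs to $\mathcal T_1$. We write $\phi_{\max}$ for the test that rejects when $d_1$ exceeds its exact null $(1-\alpha)$-quantile.

We measure a test by the signal energy that it needs:
$$
R_r(\phi)=\inf\big\{R\ :\ \mathbb E_B\phi\ge\beta\ \text{ whenever }\ \operatorname{rank}(B)\le r,\ \|B\|_F^2\ge R\big\}.
$$

### 2.2. Main results and plan of the proof

**Theorem 1 (Main result: the cost of conditioning).** *There are constants $0<c<C<\infty$, depending only on $\alpha$ and $\beta$, such that in model (1), for all $1\le k,r\le p$,*
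$$
c\sqrt{np}\,\min\{r,(p/k)^{2/3}\}\ \le\ \inf_{\phi\in\mathcal T_k}R_r(\phi)\ \le\ C\sqrt{np}\,\min\{r,(p/k)^{2/3}\}.
$$
*The upper bound is attained by an explicit test that does not depend on $r$ or $\beta$. For $k=1$ it is also attained by $\phi_{\rm KR}$.*

**Theorem 2 (The unconditional benchmark).** *With constants of the same kind, in model (1) and for all $1\le r\le p$,*
$$
c\sqrt{np}\,\min\{r,p^{1/3}\}\ \le\ R_r(\phi_{\max})\ \le\ C\sqrt{np}\,\min\{r,p^{1/3}\}.
$$

Here is an informal explanation of the exponent $2/3$. Under the null, the top $k$ singular values occupy an interval of length about
$$
\ell_k=k^{2/3}p^{-1/6}.
$$
Given the remaining singular values, their *sum* also fluctuates only on the scale $\ell_k$. A signal made of many weak components tilts the law of this sum exponentially, at rate about $\|B\|_F^2/(p\sqrt n)$. The tilt is visible when this rate exceeds $1/\ell_k$, that is, when $\|B\|_F^2\gtrsim\sqrt{np}\,(p/k)^{2/3}$.

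The main difficulty is to control the spacings under alternatives without losing logarithms. The upper bound must cover every $B$, including those for which the spectrum has no regular edge. For the lower bound, the signal can move the edge by much more than $\ell_k$. We handle both by comparing all the gaps with null gaps through an optimal transport map.

### 2.3. Remarks on the assumptions

A test in $\mathcal T_k$ may be randomized, and may use all the singular values and vectors. The class also contains every test that conditions on more than $\mathcal F_k$, for instance on the leading singular vectors as well.

There is no restriction on $n/p$, and none on $B$ beyond its rank. We do assume Gaussian errors of known variance, normalized to one, and the identity design.

### 2.4. Notation and standard facts

In the proofs, $c,C$ are absolute constants unless a dependence is shown. We write $X=O_P(a)$ if $X/a$ is tight uniformly over all admissible $n,p,k,r,B$. Limits in probability are uniform in the same sense. We put $d_{p+1}=0$ and $\xi=\sqrt{n-1}+\sqrt p$, and often use
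$$
\ell_k^2\le k,\qquad \ell_k^3\sqrt p=k^2,\qquad \ell_k/\sqrt p=(k/p)^{2/3}.
$$
A function or law on matrices is *invariant* if it is unchanged by $Y\mapsto UYV^T$ for all orthogonal $U,V$.

The null density of $d$ on $\{d_1>\dots>d_p>0\}$ is
$$
f_0(d)\propto e^{-\|d\|^2/2}\prod_i d_i^{n-p}\prod_{i<j}(d_i-d_j)(d_i+d_j), \tag{3}
$$
and we set
$$
\psi_i=-\partial_i\log f_0=d_i-\frac{n-p}{d_i}-\sum_{j\ne i}\frac{2d_i}{d_i^2-d_j^2}.
$$

We use the following published results.

**(F1)** One has $\sqrt n-\sqrt p\le\mathbb E\,d_p(W)\le\mathbb E\,d_1(W)\le\sqrt n+\sqrt p$ (Davidson and Szarek, 2001). We combine this with Gaussian concentration for Lipschitz functions.

**(F2)** As $p\to\infty$ with arbitrary $n\ge p$, the variable $\{d_1(W)^2-(\sqrt n+\sqrt p)^2\}/s_{np}$ converges to the Tracy–Widom law, which is continuous. Here $s_{np}=(\sqrt n+\sqrt p)^{4/3}(np)^{-1/6}\asymp\sqrt n\,\ell_1$ (Ramírez, Rider and Virág, 2011, Theorem 1.4).

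**(F3)** Let $e^{-V_1},e^{-V_2}$ be positive probability densities with finite second moments. Suppose that $\nabla^2V_1\preceq aI$ and that $V_2-a\|\cdot\|^2/2$ is convex, where $a>0$. Suppose also that both densities are smooth, or that the first is $N(0,a^{-1}I)$. Then the Brenier map from the first to the second is 1-Lipschitz (Caffarelli, 2000; Chewi and Pooladian, 2022, Theorem 1). This map is the a.e. unique transport map that is the gradient of a convex function.

**(F4)** Let $X$ be an affine function of a vector with density $e^{-V}$ on an open convex set, where $\nabla^2V\succ0$. Then $\operatorname{Var}X\le\mathbb E[\nabla X^T(\nabla^2V)^{-1}\nabla X]$ (Brascamp and Lieb, 1976). Also $\mathbb EX^2\le C\operatorname{median}(|X|)^2$ and $\mathbb P(|X-\mathbb EX|>t\operatorname{sd}X)\le Ce^{-ct}$ (Borell, 1974).

**(F5)** In the Frobenius metric, $SO(p)$ has Ricci curvature $(p-2)/4$. Hence a density proportional to $e^{-V}$ with $\nabla^2V+\frac{p-2}4I\succeq\rho I$, $\rho>0$, satisfies the Poincaré inequality $\operatorname{Var}F\le\rho^{-1}\mathbb E\|\nabla F\|^2$ (Bakry and Émery, 1985; Anderson, Guionnet and Zeitouni, 2010, Section 4.4 and Appendix F).

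## 3. Gaps between singular values

### 3.1. A comparison principle

Write $d\preceq d'$ if $d_i-d_{i+1}\le d_i'-d_{i+1}'$ for $i=1,\dots,p$. This implies $d_i\le d_i'$, and $d_i-d_j\le d_i'-d_j'$ for $i<j$.

**Lemma 1.** *Let $Y_1,Y_2$ have invariant densities $e^{-V_1},e^{-V_2}$ as in (F3). They can be coupled so that $d(Y_2)\preceq d(Y_1)$. In particular, for every $B$, the laws of $d(W)$ and $d(B+W)$ have a coupling in which the first is $\preceq$ the second.*

*Proof.* Let $\Psi$ be the Brenier map. Uniqueness and continuity give $\Psi(UYV^T)=U\Psi(Y)V^T$.

Let $D$ be the $n\times p$ diagonal matrix with entries $d_1>\dots>d_p>0$. It is fixed by changing the signs of row $i$ and column $i$ together, and by changing the sign of any row below the $p$th. So $\Psi(D)$ is fixed by these operations too. It is therefore diagonal, with entries $t_i$, say.

Let $D'$ be $D$ with diagonal entries $i$ and $i+1$ exchanged. Then $\Psi(D')$ is $\Psi(D)$ with the same exchange. The inequalities
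$$
\langle\Psi(D)-\Psi(D'),D-D'\rangle\ge0,\qquad\|\Psi(D)-\Psi(D')\|_F\le\|D-D'\|_F
$$
say that $0\le t_i-t_{i+1}\le d_i-d_{i+1}$. Changing the sign of row $p$ gives $0\le t_p\le d_p$ in the same way. Thus $d(\Psi(D))=t\preceq d$, and $Y_2=\Psi(Y_1)$ is the required coupling.

For the last claim, take $Y_1=UBV^T+W$ with independent Haar matrices $U,V$, and take $Y_2$ standard Gaussian. The likelihood ratio of $Y_1$ is a mixture of exponentials of linear functions, so it is log-convex. Hence $\nabla^2V_1\preceq I$. Finally, $d(Y_1)$ has the law of $d(B+W)$. ∎

For eigenvalues of symmetric and Hermitian matrices, Mangoubi and Vishnoi (2023) obtained the analogue of the last claim using Dyson Brownian motion. The transport argument also gives *upper* bounds on gaps, which Section 4 needs.

### 3.2. Moving the top singular values

Fix $k$ and the values $d_{k+1},\dots,d_p$. Let $g:[0,\infty)\to\mathbb R$ be piecewise $C^1$, 1-Lipschitz, and zero on $[0,d_{k+1}]$. Put $w_i=g(d_i)$ and
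$$
T_g=\sum_{i\le k}\{w_i\psi_i-g'(d_i)\},
$$
$$
I_g=\sum_{i\le k}\Big\{w_i^2+(n-p)\frac{w_i^2}{d_i^2}+g'(d_i)^2\Big\}+\sum_{i<j}\Big\{\frac{(w_i-w_j)^2}{(d_i-d_j)^2}+\frac{(w_i+w_j)^2}{(d_i+d_j)^2}\Big\}.
$$

**Lemma 2.** *Suppose $d$ has density $f=f_0L$, where $\log L$ is smooth and convex with gradient $\theta$. For $|t|\le1/2$,*
$$
\mathbb E\Big[\exp\big\{t(\langle w,\theta\rangle-T_g)-t^2I_g\big\}\,\Big|\,\mathcal F_k\Big]\le1 .
$$
*Both $g$ and $t$ may depend on $d_{k+1},\dots,d_p$.*

*Proof.* The map $x\mapsto x+tg(x)$ is an increasing bi-Lipschitz bijection of $(d_{k+1},\infty)$. By a change of variables,
$$
\frac{f(d+tw)}{f(d)}\prod_{i\le k}\{1+tg'(d_i)\}
$$
has conditional mean one. We bound its logarithm from below. Each of $g'(d_i)$, $w_i/d_i$ and $(w_i\pm w_j)/(d_i\pm d_j)$ lies in $[-1,1]$. So $\log(1+u)\ge u-u^2$, valid for $|u|\le1/2$, applies to the Jacobian and to every linear factor in (3). The Gaussian factor contributes $-t\langle d,w\rangle-t^2\|w\|^2/2$. By convexity, $L$ contributes at least $t\langle w,\theta\rangle$. Adding these terms proves the lemma. ∎

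### 3.3. The scale of the gaps

For $k<p$ define
$$
N_k=\sum_{j>k}\min\Big\{1,\frac{\ell_k^2}{(d_{k+1}-d_j)^2}\Big\},\qquad J_k=k^2\Big(2+\frac n{d_{k+1}^2}\Big)+kN_k,
$$
$$
H_k=\sum_{i\le k}\min\{d_i-d_{k+1},\ell_k\}.
$$
The term $j=k+1$ in $N_k$ equals one.

**Lemma 3.** *(a) Under the null, $\mathbb E(d_1-d_j)\le C\ell_j$ and $d_j-\xi=O_P(\ell_j)$ for $1\le j\le p$.*

*(b) For every $B$ and every $k\le p/2$, $J_k=O_P(k^2)$ and $k\ell_k/H_k=O_P(1)$.*

The appendix proves (a), and proves (b) for $B=0$. In the order $\preceq$, the function $J_k$ is nonincreasing and $H_k$ is nondecreasing. Lemma 1 then gives (b) for every $B$.

## 4. The lower bound

### 4.1. A prior on signals of rank $r$

Let $p\ge4$ and $0<\gamma\le1/288$. Let $\Pi$ be a uniformly distributed projection of rank $r$ on $\mathbb R^p$, and let $W_1$ be a copy of $W$, with $\Pi,W_1,W$ independent. Set
$$
B=\tau W_1\Pi,\qquad\tau^2=\gamma\sqrt{p/n},\qquad\kappa=\frac{\tau^2}{2(1+\tau^2)}. \tag{4}
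$$
Probabilities in this section include the randomness of $B$. We can write $Y=W_2(I+\tau^2\Pi)^{1/2}$, where $W_2$ is standard Gaussian and independent of $\Pi$. Given $\Pi$, the likelihood ratio of $Y$ against the null is
$$
(1+\tau^2)^{-nr/2}\exp\{\kappa\operatorname{tr}(\Pi Y^TY)\}. \tag{5}
$$

Let $\mathcal Z$ be the convex set of symmetric matrices with $\|Z-nI\|_{\rm op}\le9\sqrt{np}$, and let $\mathcal G=\{Y:Y^TY\in\mathcal Z\}$. On $\mathcal G$ we have $d_1^2\le10n$. If all singular values of $W_2$ lie within $2\sqrt p$ of $\sqrt n$, then $Y\in\mathcal G$. So (F1) gives
$$
\mathbb P(Y\notin\mathcal G\mid\Pi)\le2e^{-p/2}. \tag{6}
$$

**Lemma 4.** *Fix $Z\in\mathcal Z$, and tilt the uniform law of $\Pi$ by $\exp\{\kappa\operatorname{tr}(\Pi Z)\}$. Under the tilted law, for every unit vector $v$ and symmetric matrix $H$,*
$$
\mathbb E(v^T\Pi v)^2\le Cr^2/p^2,\qquad\operatorname{Var}\operatorname{tr}(\Pi H)\le64\|H\|_F^2/p .
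$$

*Proof.* Write $\Pi$ as the projection onto the first $r$ columns of $O\in SO(p)$. Consider a geodesic $e^{tA}O$, with $A$ skew-symmetric and $\|A\|_F=1$. Along it, the first two derivatives of $\Pi$ are $[A,\Pi]$ and $[A,[A,\Pi]]$. The first has Frobenius norm at most 2. The second has trace zero and nuclear norm at most 4. So the Hessian of $\kappa\operatorname{tr}(\Pi Z)$ has norm at most
$$
4\kappa\|Z-nI\|_{\rm op}\le18\gamma p\le p/16 .
$$
Since $(p-2)/4\ge p/8$, (F5) holds with $\rho=p/16$. This gives the variance bound.

The function $x_a=v^TOe_a$ is 1-Lipschitz. It has mean zero, because changing the signs of two columns of $O$ preserves the tilted law. The Poincaré inequality for $x_a$, and then for $x_a^2$, gives $\mathbb Ex_a^4\le5(16/p)^2$. Finally, $v^T\Pi v=\sum_{a\le r}x_a^2$. ∎

By (5), the tilted law with $Z=Y^TY$ is the posterior law of $\Pi$.

### 4.2. The gaps under the prior

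**Lemma 5.** *Under (4), for $k\le p/2$ and $t>0$,*
$$
\mathbb P(d_1-d_{2k}>t\ell_k)\le C/t+Ce^{-p/4}.
$$

*Proof.* The marginal log likelihood ratio is
$$
\mathcal L(Y)=\text{const}+\Xi(Y^TY),\qquad\Xi(Z)=\log\mathbb Ee^{\kappa\operatorname{tr}(\Pi Z)}.
$$
It is invariant, and it is convex because (5) is log-convex in $Y$. We have $0\preceq\nabla\Xi\preceq\kappa I$. By Lemma 4, the Hessian of $\Xi$ is at most $64\kappa^2/p$ on $\mathcal Z$.

Take $Y,Y'\in\mathcal G$, and put $\Delta=Y'-Y$. Then
$$
Y'^TY'-Y^TY=Y^T\Delta+\Delta^TY+\Delta^T\Delta=Y'^T\Delta+\Delta^TY,
$$
and this matrix has squared Frobenius norm at most $40n\|\Delta\|_F^2$. Taylor's theorem for $\Xi$ on $\mathcal Z$ gives
$$
\mathcal L(Y')-\mathcal L(Y)-\langle\nabla\mathcal L(Y),\Delta\rangle\le(\kappa+1280\kappa^2n/p)\|\Delta\|_F^2\le\tfrac18\|\Delta\|_F^2. \tag{7}
$$

The set $\mathcal G$ need not be convex, so we extend $\mathcal L$ from it by
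$$
\widetilde{\mathcal L}(Y')=\inf_{Y\in\mathcal G}\Big\{\mathcal L(Y)+\langle\nabla\mathcal L(Y),Y'-Y\rangle+\tfrac18\|Y'-Y\|_F^2\Big\}.
$$
This function is invariant, and it is finite because $\mathcal G$ is compact. It has three further properties:

- It equals $\mathcal L$ on $\mathcal G$, by (7).
- The function $\widetilde{\mathcal L}-\|\cdot\|_F^2/8$ is concave, being an infimum of affine functions.
- By convexity of $\mathcal L$, we have $\widetilde{\mathcal L}\le\mathcal L+\operatorname{dist}(\cdot,\mathcal G)^2/8$.

Given $\Pi$, the matrix $Y$ is Gaussian with covariance at most $(1+\gamma)I$, and it lies in $\mathcal G$ with probability at least $1/2$. Gaussian concentration therefore gives $\mathbb E\exp\{\operatorname{dist}(Y,\mathcal G)^2/4\}\le C$. By Cauchy–Schwarz and (6),
$$
\int_{\mathcal G^c}e^{\widetilde{\mathcal L}}\,d\mathbb P_0\le\mathbb E\big[1_{\{Y\notin\mathcal G\}}e^{\operatorname{dist}(Y,\mathcal G)^2/8}\big]\le Ce^{-p/4}.
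$$
So the probability law proportional to $e^{\widetilde{\mathcal L}}\,d\mathbb P_0$ is within $Ce^{-p/4}$ of the law of $Y$ in total variation.

Apply Lemma 1 with $Y_1=2W$, $a=1/4$, and $Y_2$ drawn from this law. With Lemma 3(a), it gives $\mathbb E\{d_1(Y_2)-d_{2k}(Y_2)\}\le C\ell_k$. Markov's inequality completes the proof. ∎

### 4.3. The conditional distribution

**Lemma 6.** *For every $\delta>0$ there are $\gamma(\delta)>0$ and $p_0(\delta)$ with the following property. If $p\ge p_0$, $k\le p/2$ and $r\le(p/k)^{2/3}$, then under (4) every $\phi\in\mathcal T_k$ has $\mathbb E\phi\le\alpha+2\delta$.*

*Proof.* The marginal likelihood ratio depends only on $d$. Replacing $\phi$ by $\mathbb E_0(\phi\mid d)$, we may assume that $\phi$ does too.

Put $\lambda_i=d_i^2$ and $q_i=v_i^T\Pi v_i$, where the $v_i$ are the right singular vectors of $Y$. If $Y$ is null and independent of $\Pi$, then $q$ is independent of $\lambda$. Relative to that law, (5) is proportional to $\exp(\kappa\sum_iq_i\lambda_i)$.

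Let $\nu$ be the law of $(\lambda_1,\dots,\lambda_k)$ under (4), given $\mathcal F_k$ and $q$. Let $\nu_0$ be its null law given $\mathcal F_k$. It follows that
$$
d\nu\propto e^X\,d\nu_0,\qquad X=\kappa\sum_{i\le k}q_i\lambda_i .
$$
Since $\int\phi\,d\nu_0\le\alpha$, we have $\mathbb E\phi\le\alpha+\mathbb E\,\mathrm{TV}(\nu,\nu_0)$.

On the convex set $\{\lambda_1>\dots>\lambda_k>\lambda_{k+1}\}$, the density of $\nu$ is proportional to
$$
e^X\prod_{i\le k}\Big\{e^{-\lambda_i/2}\lambda_i^{(n-p-1)/2}\prod_{j>i}(\lambda_i-\lambda_j)\Big\}.
$$
Put $\Gamma=\lambda_1-\lambda_{2k}$. The Hessian of the negative logarithm of this density is at least
$$
\operatorname{diag}\Big(\tfrac12\sum_{j>k}(\lambda_i-\lambda_j)^{-2}\Big)\succeq\frac k{2\Gamma^2}\,I .
$$
The factor $1/2$ absorbs the term $-1/(2\lambda_i^2)$ that occurs when $n=p$. By (F4),
$$
\operatorname{Var}_\nu X\le C\kappa^2\Big(\frac1k\sum_{i\le k}q_i^2\Big)\operatorname{median}_\nu(\Gamma)^2 .
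$$

We bound the two random factors. On $\mathcal G$, Lemma 4 gives $\mathbb E(q_i^2\mid Y)\le Cr^2/p^2$. Also $\mathbb P\{\operatorname{median}_\nu(\Gamma)>x\}\le2\mathbb P(\Gamma>x)$, and $\Gamma\le2\sqrt{10n}\,(d_1-d_{2k})$ on $\mathcal G$. Use (6), Lemma 5 and Markov's inequality. For $p\ge p_0(\delta)$, with probability at least $1-\delta$,
$$
\operatorname{sd}_\nu X\le C(\delta)\,\kappa\,\frac rp\,\sqrt n\,\ell_k\le C(\delta)\,\gamma\,r\,(k/p)^{2/3}\le C(\delta)\gamma .
$$
Here $C(\delta)$ does not depend on $\gamma$.

When $\operatorname{sd}_\nu X$ is below an absolute constant, the tail bound in (F4) gives
$$
\mathrm{TV}(\nu,\nu_0)\le\mathbb E_\nu\big|e^{-(X-\mathbb E_\nu X)}-1\big|\le C\operatorname{sd}_\nu X .
$$
Choose $\gamma$ small enough that this is at most $\delta$ on the event above. ∎

*Proof of the lower bound in Theorem 1.* Take $\delta=(\beta-\alpha)/5$. Under (4), $\|B\|_F^2$ has the law of $\tau^2\chi^2_{nr}$. For large $p$, it exceeds $\gamma r\sqrt{np}/2$ with probability at least $1-\delta$. If $R_r(\phi)$ were below this value, then $\mathbb E\phi\ge\beta-\delta=\alpha+4\delta$. Hence
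$$
\mathbb E\phi\le\alpha+3\delta\quad\Longrightarrow\quad R_r(\phi)\ge\gamma r\sqrt{np}/2. \tag{8}
$$
With Lemma 6, this proves the bound when $p$ is large, $k\le p/2$ and $r\le(p/k)^{2/3}$. For larger $r$, use rank $\lfloor(p/k)^{2/3}\rfloor$ and the monotonicity of $R_r$ in $r$.

If $p$ is bounded or $k>p/2$, it suffices to show $R_1(\phi)\ge c(\alpha,\beta)\sqrt{np}$ for every level $\alpha$ test. This is the standard second moment bound. Take $B=auv^T$, where $\sqrt n\,u$ and $\sqrt p\,v$ have independent uniform signs as entries. With primes denoting independent copies, the null second moment of the likelihood ratio is
$$
\mathbb Ee^{a^2\langle u,u'\rangle\langle v,v'\rangle}\le\mathbb Ee^{a^4\langle v,v'\rangle^2/(2n)}\le\Big(1-\frac{a^4}{np}\Big)^{-1/2}.
$$
When $a^2/\sqrt{np}$ is small enough, the average power is therefore below $\beta$. ∎

## 5. Tests that attain the bound

Throughout this section $k\le p/2$, and $B$ is a fixed matrix with
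$$
\operatorname{rank}(B)\le r,\qquad\|B\|_F^2\ge A\sqrt{np}\,\min\{r,(p/k)^{2/3}\}. \tag{9}
$$
We show that the power of our tests tends to one as $A\to\infty$, uniformly in everything else.

### 5.1. The tilt produced by a signal

Let $D$ be the $n\times p$ matrix with diagonal $d$. The density of $d(Y)$ is $f_0L$, where
$$
L(d)=\mathbb E_{U,V}\exp\big\{\langle UBV^T,D\rangle-\|B\|_F^2/2\big\}
$$
and $U,V$ are Haar. The function $\log L$ is convex on $\mathbb R^p$ and invariant under signed permutations. Monotonicity of its gradient $\theta$ then gives $\theta_1\ge\dots\ge\theta_p\ge0$ when $d_1>\dots>d_p>0$. Let $\bar\theta=k^{-1}\sum_{i\le k}\theta_i$.

**Lemma 7.** *Under (9), $\ell_k\bar\theta\to\infty$ in probability as $A\to\infty$.*

*Proof.* Assume $A\ge1$, and first suppose $r\le(p/k)^{2/3}$. Then $\|B\|_{\rm op}^2\ge A\sqrt{np}$. Applying $Y$ to the leading right singular vector of $B$, and using Gaussian concentration, gives
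$$
d_1\ge\sqrt{n+\|B\|_{\rm op}^2}-O_P(1)\ge\sqrt n+\tfrac13\sqrt{Ap}-O_P(1). \tag{10}
$$
We may compute the law of $d$ in the model $Y=UBV^T+W$. There the matrix gradient of the log likelihood ratio is the posterior mean of the signal. With $u_1,v_1$ the leading singular vectors of $Y$, (F1) gives
$$
\theta_1=d_1-\mathbb E(u_1^TWv_1\mid Y)\ge d_1-\mathbb E(\|W\|_{\rm op}\mid Y)\ge(\sqrt A/3-1)\sqrt p-O_P(1).
$$
Since $k/\ell_k\le\sqrt p$, we get $\ell_k\bar\theta\ge\theta_1/\sqrt p\to\infty$.

Now suppose $r>(p/k)^{2/3}$, so that $\|B\|_F^2\ge Ap\sqrt n/\ell_k$. Convexity gives
$$
\langle\theta,d\rangle\ge\log L(d)-\log L(0)=\log L(d)+\|B\|_F^2/2 .
$$
Since $\mathbb P_B(L\le x)\le x$ and $\|B\|_F^2\ge A$, we have $\langle\theta,d\rangle\ge\|B\|_F^2/4$ with probability tending to one. On the other hand, $\theta_i\le\bar\theta$ for $i>k$, so
$$
\langle\theta,d\rangle\le\bar\theta\Big(kd_1+\sum_id_i\Big)\le\bar\theta\big\{(k+\sqrt p)\|B\|_F+2p\|W\|_{\rm op}\big\}.
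$$
Moreover $\ell_k\|B\|_F\ge\sqrt A\,k^{1/3}p^{2/3}\ge\sqrt A\max(k,\sqrt p)$. Hence, with probability tending to one,
$$
\frac1{\ell_k\bar\theta}\le\frac8{\sqrt A}+\frac{8\|W\|_{\rm op}}{A\sqrt n}.
$$
The right side tends to zero in probability. ∎

### 5.2. A test with $k$ free singular values

Take $g(x)=\min\{(x-d_{k+1})_+,\ell_k\}$, write $T_k=T_g$, and define
$$
\phi_k=1\Big\{T_k\ge\big(\tfrac12+2\log\tfrac1\alpha\big)\sqrt{J_k}\Big\}. \tag{11}
$$
This test requires no integration or simulation.

*Proof of the upper bound in Theorem 1.* We first check that $I_g\le J_k$, by grouping the terms of $I_g$.

- The terms $w_i^2$ sum to at most $k\ell_k^2\le k^2$.
- The terms $g'(d_i)^2$, and those with denominator $(d_i-d_j)^2$ for $i<j\le k$, sum to at most $k^2$.
- The terms with denominator $(d_i-d_j)^2$ for $i\le k<j$ sum to at most $kN_k$.
- The terms with denominator $d_i^2$ or $(d_i+d_j)^2$ sum to at most $nk\ell_k^2/d_{k+1}^2\le nk^2/d_{k+1}^2$.

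Lemma 2 with $t=\pm1/(2\sqrt{J_k})$ now gives
$$
\mathbb E_B\Big[\exp\Big\{\pm\frac{T_k-\langle w,\theta\rangle}{2\sqrt{J_k}}\Big\}\,\Big|\,\mathcal F_k\Big]\le e^{1/4}. \tag{12}
$$
This holds for every $B$. When $B=0$ we have $\theta=0$, so Markov's inequality shows that $\phi_k\in\mathcal T_k$.

Under (9), the bound (12) and Lemma 3(b) give $T_k=\langle w,\theta\rangle+O_P(k)$. Both $w_i$ and $\theta_i$ are nonincreasing in $i$, so Chebyshev's sum inequality gives $\langle w,\theta\rangle\ge H_k\bar\theta$. By Lemmas 3(b) and 7,
$$
\frac{T_k}k\ge\frac{H_k}{k\ell_k}\,\ell_k\bar\theta-O_P(1)\longrightarrow\infty\quad\text{in probability}. \tag{13}
$$
The threshold in (11) is $O_P(k)$, so the power tends to one.

For $k>p/2$, use $\phi_{\lfloor p/2\rfloor}$. It belongs to $\mathcal T_k$, and the rate changes by a bounded factor. ∎

### 5.3. Example: the Kac–Rice test (revisited)

It remains to prove the last statement of Theorem 1. Take $k=1$, and put $w=\min(d_1-d_2,\ell_1)$. With $h$ as in (2), let $\omega=-(\log h)'$. Then $\omega(d_1)=\psi_1$, and for $z>d_2$,
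$$
\omega'(z)=1+\frac{n-p}{z^2}+\sum_{j\ge2}\Big\{\frac1{(z-d_j)^2}+\frac1{(z+d_j)^2}\Big\}>0 .
$$
From the definitions, $w\,\omega(d_1)\ge T_1$ and $w^2\omega'(d_1)\le I_g\le J_1$.

Let $a=d_1-w/2$. On $[a,d_1]$ we have $\omega'\le4\omega'(d_1)$, and therefore $w\,\omega(a)/2\ge T_1/2-J_1$. Since $\omega$ is increasing, $h(z+w/2)\le e^{-w\omega(a)/2}h(z)$ for $z\ge a$. Integrating over $z\ge a$ gives
$$
\mathbb S\le\exp(J_1-T_1/2).
$$
By (13) and Lemma 3(b), $\mathbb S\to0$ in probability as $A\to\infty$. This completes the proof of Theorem 1. ∎

## 6. The largest singular value

*Proof of Theorem 2.* Let $c_\alpha$ be the critical value of $\phi_{\max}$. By Lemma 3(a), $|c_\alpha-\xi|\le C(\alpha)\ell_1$ and $d_1(W)^2-c_\alpha^2=O_P(\sqrt n\,\ell_1)$.

*Lower bound.* As in Section 4, it suffices to consider large $p$ and $r\le p^{1/3}$. Use the prior (4), with $\delta=(\beta-\alpha)/5$. Since $Y=W_2(I+\tau^2\Pi)^{1/2}$,
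$$
d_1(Y)^2=\|Yv_1\|^2\le d_1(W_2)^2(1+\tau^2v_1^T\Pi v_1).
$$
By Lemma 4, (6) and (F1), with probability at least $1-\delta$,
$$
d_1(Y)^2-d_1(W_2)^2\le C(\delta)\,n\tau^2r/p\le C(\delta)\gamma\sqrt n\,\ell_1 .
$$
Take $\gamma$ small and $p$ large. By (F2), every interval of this last length contains $d_1(W_2)^2$ with probability at most $\delta$. Thus $\mathbb E\phi_{\max}\le\alpha+2\delta$, and (8) applies.

*Upper bound.* Suppose $\operatorname{rank}(B)\le r$ and $\|B\|_F^2\ge A\sqrt{np}\min\{r,p^{1/3}\}$. If $r\le p^{1/3}$, then (10) holds, and the power tends to one as $A\to\infty$.

Otherwise $\|B\|_F^2/p\ge A\sqrt n\,\ell_1\ge A$. Let $u,v$ be the leading singular vectors of $W$, with a random common sign. They are independent and uniform on their spheres, and
$$
d_1(Y)^2\ge\|Yv\|^2=d_1(W)^2+2d_1(W)\,u^TBv+\|Bv\|^2 .
$$
The middle term is $O_P(\|Bv\|)$, because $\mathbb E\{(u^TBv)^2\mid v\}=\|Bv\|^2/n$.

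Write $v=x/\|x\|$ with $x$ standard Gaussian. Then
$$
\mathbb P(\|Bx\|^2\le\varepsilon\|B\|_F^2)\le e\,\mathbb Ee^{-\|Bx\|^2/(\varepsilon\|B\|_F^2)}\le e\,(1+2/\varepsilon)^{-1/2}.
$$
So $\|B\|_F^2/(p\|Bv\|^2)=O_P(1)$. It follows that $\{d_1(Y)^2-c_\alpha^2\}/(\sqrt n\,\ell_1)\to\infty$ in probability. ∎

## 7. Discussion

In model (1), the Kac–Rice test is rate optimal at every rank among tests that share its conditioning. A better rate requires conditioning on less. Against signals of unrestricted rank, freeing the top $k$ singular values gains a factor of order $k^{2/3}$, so freeing a bounded number changes only the constant. The best test in $\mathcal T_k$ is within a constant factor of $\phi_{\max}$, or better, at every rank if and only if $k\gtrsim\sqrt p$.

We have not identified sharp constants. The proofs use orthogonal invariance, and do not cover matrix completion or reduced rank regression with a general design.

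### 7.1. Related work on conditional tests

The closest work is that of Choi, Taylor and Tibshirani (2017), who extend (2) to tests of rank. They also propose integrating out the smaller singular values, which for the global null gives $\phi_{\max}$, and they observe a gain in power by simulation. Theorems 1 and 2 give the worst-case order of that gain for the global null.

The general principle that finer conditioning leaves less information is developed by Fithian, Sun and Taylor (2014). Azaïs, De Castro and Mourareau (2018) prove unbiasedness of the Kac–Rice test for the standardized lasso. Azaïs, Dalmao and De Castro (2026) study the power of a studentized version for a spiked tensor. We know of no earlier separation rate for the classes $\mathcal T_k$ with $k<p$.

### 7.2. Related work on detection and random matrices

The unconditional rate $\sqrt{np}$ is that of the $\chi^2$ test and is not new; see Carpentier and Nickl (2015) for low-rank detection. In spiked covariance models, the inefficiency of the Tracy–Widom test was shown by Onatski, Moreira and Hallin (2014) for fixed rank, and by Ke (2016) for growing rank. The prior (4) is a spiked covariance model of this kind. Theorem 2 is included as a benchmark that holds uniformly in $n,p,r$.

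The change of variables in Lemma 2 is the one behind the loop equations of Johansson (1998). Bourgade, Mody and Pain (2022) used loop equations to obtain local laws for $\beta$-ensembles without logarithmic losses. Appendix A.2 follows that idea in a simple case.

## Appendix A. Estimates under the null

Here $d=d(W)$. We prove the null statements of Lemma 3.

### A.1. Location of the singular values

The vector $d$ has the law of the singular values of a $p\times p$ bidiagonal matrix $Q$ with independent entries. Its diagonal is $\chi_n,\dots,\chi_{n-p+1}$ and its superdiagonal is $\chi_{p-1},\dots,\chi_1$ (Dumitriu and Edelman, 2002).

Let $b=\lfloor(p/j)^{1/3}\rfloor$, and cut the first $jb\le p$ coordinates into $j$ blocks of length $b$. Let $x_i$ be the unit vector on block $i$ with entries proportional to $\sin\{\pi s/(b+1)\}$, $s=1,\dots,b$. The products of its adjacent entries sum to
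$$
\cos\{\pi/(b+1)\}\ge1-5\ell_j/\sqrt p .
$$
We have $\mathbb E\chi_m\ge\sqrt{m-1}$ and $jb/\sqrt p\le\ell_j$. So within these blocks, the diagonal entries of $Q$ have mean at least $\sqrt n-\ell_j$, and the superdiagonal entries have mean at least $\sqrt p-\ell_j$. Ky Fan's inequality gives
$$
\mathbb E\sum_{i\le j}d_i\ge\sum_{i\le j}\mathbb E\,x_i^TQx_i\ge j(\sqrt n+\sqrt p-7\ell_j). \tag{14}
$$

For $j\le p/2$, (14) and (F1) give
$$
j\,\mathbb E(d_1-d_j)\le\mathbb E\sum_{i\le2j}(d_1-d_i)\le14j\ell_{2j}.
$$
For $j>p/2$, (F1) gives $\mathbb E(d_1-d_j)\le2\sqrt p\le C\ell_j$.

Finally, $d_1-\xi=O_P(\ell_1)$. Along sequences with $p\to\infty$ this follows from (F2). For bounded $p$ it follows from (F1) and Gaussian concentration. This proves Lemma 3(a).

### A.2. A resolvent bound at the edge

**Lemma 8.** *Let $1\le j\le p$, $\ell=\ell_j$ and $\zeta=\xi+\mathrm i\ell$. Define*
$$
m_i=\frac1{\zeta-d_i}+\frac1{\zeta+d_i},\qquad m=\sum_im_i,\qquad K=\sum_i\frac{\ell^2}{|\zeta-d_i|^2}.
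$$
*Then $K=O_P(j)$ and $\ell\,|m-2\sqrt p|=O_P(j)$.*

*Proof.* Let $b=\zeta-(n-p-1)/\zeta$ and $M=\ell|m-b|$. The expression for $b$ equals $2\sqrt p$ when $\zeta$ is replaced by $\xi$. Since $|n-p-1|\le\xi^2$, we have $|b-2\sqrt p|\le2\ell$ and $\operatorname{Im}b\ge0$. Also $-\operatorname{Im}m\ge K/\ell$, so $K\le M$. As $\ell^2\le j$, it suffices to prove $M=O_P(j)$.

Consider the odd function
$$
G(x)=\frac{\ell^2x}{\zeta^2-x^2}=\frac{\ell^2}2\Big(\frac1{\zeta-x}-\frac1{\zeta+x}\Big).
$$
Its divided difference at real $x,y$ has modulus at most $\ell^2/\big(\big|\zeta-|x|\big|\,\big|\zeta-|y|\big|\big)\le1$. So Lemma 2 applies, with $k=p$ and $\theta=0$, to each $g\in\{\pm\operatorname{Re}G,\pm\operatorname{Im}G\}$.

Both $|G(d_i)|$ and $\sqrt n\,|G(d_i)|/d_i$ are at most $\ell^2/|\zeta-d_i|$. For each of the four functions, therefore,
$$
I_g\le2\ell^2K+K^2\le2M^2+j^2 .
$$

Define $T_G$ by linearity, and put $s_i=1/(\zeta^2-d_i^2)$. Pairing the interaction terms gives
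$$
-\frac{T_G}{\ell^2}=\sum_i\big\{1-\zeta^2s_i+(n-p-1)s_i+2\zeta^2s_i^2\big\}+2\zeta^2\sum_{i<i'}s_is_{i'} .
$$
Since $m_i=2\zeta s_i$, this is
$$
-4T_G=\ell^2\Big\{(m-b)^2-(b^2-4p)+\sum_im_i^2\Big\}.
$$
Here $\ell^2|b^2-4p|\le12\ell^3\sqrt p=12j^2$ and $\ell^2\sum_i|m_i|^2\le4K\le4M$. So $4|T_G|\ge M^2/2-20j^2$, and one of the four functions satisfies $-T_g\ge M^2/16-3j^2$.

Summing the four bounds of Lemma 2 with $t=1/64$ gives
$$
\mathbb E\exp(M^2/2048-j^2)\le4 .
$$
Hence $M=O_P(j)$. ∎

### A.3. The bounds on $J_k$ and $H_k$

*The bound on $J_k$.* For $k<p$, use Lemma 8 with $j=k$. For $i>k$,
$$
|\zeta-d_i|\le\big(1+|\zeta-d_{k+1}|/\ell_k\big)\max(\ell_k,\,d_{k+1}-d_i).
$$
Together with Lemma 3(a), this gives
$$
N_k\le\big(1+|\zeta-d_{k+1}|/\ell_k\big)^2K=O_P(k). \tag{15}
$$
Next, $d_{k+1}$ is at least the smallest singular value of the first $k+1$ columns of $W$. If $k\le p/2$, then (F1) and concentration give $d_{k+1}\ge c\sqrt n$ with probability tending to one as $n\to\infty$. For bounded $n$ there are finitely many cases, and $d_{k+1}>0$ a.s. So $n/d_{k+1}^2=O_P(1)$, and $J_k=O_P(k^2)$.

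*The first gap.* We show that
$$
\ell_1/(d_1-d_2)=O_P(1). \tag{16}
$$
Use Lemma 8 with $j=1$, so that $\ell=\ell_1\le1$. Put $z_0=d_2+\ell$, and note that $|z_0-\zeta|=O_P(\ell)$. For $i\ge2$ we have $|\zeta\pm d_i|\le(1+|z_0-\zeta|/\ell)(z_0\pm d_i)$. Hence
$$
\Big|\sum_{i\ge2}\Big(\frac1{z_0-d_i}+\frac1{z_0+d_i}\Big)-m\Big|\le\frac2\ell+|z_0-\zeta|\Big(1+\frac{|z_0-\zeta|}\ell\Big)\frac{2K}{\ell^2}=O_P(1/\ell).
$$
The sum on the left is therefore $2\sqrt p+O_P(1/\ell)$. By concavity of $z-(n-p)/z$, we also have $z_0-(n-p)/z_0\le2\sqrt p+2|z_0-\xi|$.

With $\omega$ as in Section 5.3, it follows that the $\mathcal F_1$-measurable variable $\Omega=\ell\,\omega(z_0)_+$ is $O_P(1)$. Since $\omega$ is increasing, $h(x)\le e^\Omega h(y)$ for $d_2<x<y\le z_0$. Thus, for $0<\varepsilon<1$,
$$
\mathbb P(d_1-d_2\le\varepsilon\ell\mid\mathcal F_1)\le e^\Omega\,\frac\varepsilon{1-\varepsilon},
$$
which proves (16).

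*The bound on $H_k$.* Fix $\delta>0$, and let $\varepsilon\in(0,1/4)$. For $k\ge1/\varepsilon$, put $j=\lceil\varepsilon k\rceil\le2\varepsilon k$. If $d_j-d_{k+1}<\ell_j$, then
$$
N_j\ge k+1-j\ge\Big(\frac1{2\varepsilon}-1\Big)j .
$$
By (15), we can choose $\varepsilon=\varepsilon(\delta)$ so that this has probability at most $\delta$. Outside that event, $H_k\ge j\ell_j\ge\varepsilon^{5/3}k\ell_k$.

For $k<1/\varepsilon$, we have $H_k\ge\min(d_1-d_2,\ell_1)$ and $k\ell_k\le\varepsilon^{-5/3}\ell_1$, so (16) applies. Hence $k\ell_k/H_k=O_P(1)$, and Lemma 3 is proved. ∎
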